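# The entrywise cost of borrowing strength in the multivariate spike-and-slab LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate spike-and-slab LASSO (mSSL) models $q$ correlated responses jointly, so that each regression on $p$ covariates can borrow strength from the others. We ask whether this can make an individual coefficient less accurate than it would be in a separate regression. It can, by a power of $q$. Up to an explicit remainder, the worst-case posterior error in an effect on response $k$ is of exact order $\|\Omega_0^{-1}e_k\|_1\sqrt{\log(pq)/n}$, where $\Omega_0$ is the residual precision matrix. With an orthogonal design and well-conditioned errors, this can exceed the error of separate regressions by a factor of order $\sqrt q$, and by a power of $q$ on graphs of degree three. We then show that every prior that gives enough mass to the neighborhood of zero, and that is specified without reference to $\Omega_0$, suffers a polynomial bias when combined with the true $\Omega_0$. Finally, adding a sparse matrix of direct effects to the mSSL yields a posterior with the minimax entrywise rate and the same joint guarantee.

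## 1 Introduction

Consider an $n\times q$ matrix of responses $Y$ and a fixed $n\times p$ design $X$, related by

$$Y=XB+E,\qquad\text{the rows of }E\text{ independent }\mathcal N(0,\Omega^{-1}).\tag{1}$$

Write $\Sigma=\Omega^{-1}$. The entries $\beta_{j,k}$ of $B$ are *marginal* effects of covariates on responses. The entries of $B\Omega$ are, up to scale, *direct* effects, which remain after conditioning on the other responses.

The mSSL of Deshpande et al. (2019) gives $B$ and $\Omega$ independent spike-and-slab priors. Its motivation goes back to Zellner (1962): when errors are correlated, the residuals of one equation help to estimate the coefficients of another. Shen and Deshpande (2022) derived its posterior contraction rate in Frobenius norm. They observed that, when $B$ has at least $q$ non-zero entries, this rate matches the one obtained by fitting the responses separately.

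That comparison suggests that joint modeling is harmless. But the Frobenius norm does not say how the error is distributed, and conclusions are usually drawn about individual effects. *Is the mSSL as accurate as separate regressions for each coefficient?*

We show that it is not, and determine the loss. The error for response $k$ is multiplied by the $\ell_1$ norm of the $k$th column of the true covariance matrix (Theorem 1). The posterior can erase an effect of order $\sqrt{q\log(pq)}$ standard errors, or report one of that size where none exists. Replacing the prior on $B$ by a horseshoe or a point-mass mixture does not remove the polynomial loss (Theorem 2). Letting the prior on $B$ depend on $\Omega$ in a simple way does (Theorem 3).

Section 2 describes the priors and reviews earlier work. Sections 3.1–3.3 contain the three theorems and their proofs, and Section 3.4 compares them with known results. Section 4 discusses limitations.

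## 2 Background

### 2.1 The mSSL prior and an augmented version

Under the mSSL prior, the entries of $B$ are independent with the spike-and-slab LASSO (SSL) density of Ročková and George (2018),

$$\pi(x)=\theta\,\tfrac{\lambda_1}{2}e^{-\lambda_1|x|}+(1-\theta)\,\tfrac{\lambda_0}{2}e^{-\lambda_0|x|}.\tag{2}$$

The first component is the slab and the second is the spike. Independently of $B$, the $Q=q(q-1)/2$ entries above the diagonal of $\Omega$ are drawn from the same mixture with parameters $(\eta,\xi_1,\xi_0)$, and the diagonal entries are exponential with rate $\xi_1$. This product law is then conditioned on $\Omega\succ\tau I$. Deshpande et al. (2019) take $\tau=0$ and Shen and Deshpande (2022) take $\tau>0$. We allow both.

We also study an *augmented* prior, which keeps the prior on $\Omega$ and sets

$$B=\Gamma+\Psi\Omega^{-1}.\tag{3}$$

Here $\Gamma$, $\Psi$ and $\Omega$ are independent, and the entries of $\Gamma$ and $\Psi$ are independent draws from (2). Fixing $\Psi=0$ gives the mSSL. Fixing $\Gamma=0$ gives the chain graph SSL of Shen et al. (2022). Adding two differently structured coefficient matrices is a familiar device in multi-task regression (Jalali et al., 2010).

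### 2.2 Entrywise asymptotics and the risks of joint modeling

For model (1), Ning et al. (2020) and Shen and Deshpande (2022) obtained contraction rates in aggregate norms. For a single response, Castillo et al. (2015) obtained an entrywise rate under a mutual coherence condition. Hoffmann et al. (2015) showed that spike-and-slab priors attain optimal sup-norm rates in white noise.

There have been warnings about exploiting correlation. Signals can cancel one another in a correlated regression (Jin et al., 2014). Kotekal and Gao (2023) explained why whitening followed by the LASSO can lose the benefit of equicorrelated noise in $\ell_2$ loss.

Closest to our question, Ghosh and Li (2025) found numerically that joint models, including the mSSL, can do much worse than separate regressions in small samples with collinear designs. They noted that the most robust joint method they tried was the only one whose prior on $B$ depended on $\Sigma$. We are not aware of earlier theory that quantifies an entrywise loss from joint modeling.

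## 3 Entrywise asymptotic theory of the mSSL

The data follow (1) with parameters $(B_0,\Omega_0)$, and $\Sigma_0=\Omega_0^{-1}$. The columns $X_j$ of $X$ have norm $\sqrt n$, and $\Phi=X^\top X/n$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, so $\|XD\|_F\le\sqrt n\|D\|_1$. Given a sparsity level $s\ge q$, put

$$L=\log(pq),\qquad t_n=\sqrt{L/n},\qquad \epsilon_n=\sqrt{sL/n}.$$

Our assumptions are as follows.

**A1** $\Omega_0\in\mathcal H_0$, the class of matrices with at most $s$ non-zero entries above the diagonal and with eigenvalues in $[\ell,\kappa\ell]$. Here $\ell>\tau\ge0$ and $\kappa>1$ are fixed.

**A2** $B_0\in\mathcal B_0$, the class of matrices with at most $s$ non-zero entries, all bounded in absolute value by a fixed $a_1>0$.

**A3** $\log n\lesssim\log q$ and $\epsilon_n\to0$.

**A4** $(1-\theta)/\theta\asymp(pq)^{2+a'}$, $\lambda_0\asymp\max\{n,pq\}^{2+b'}$ and $\lambda_1\asymp1/n$, where $a'>0$ and $b'>1/2$.

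**A5** $(1-\eta)/\eta\asymp Q^{2+a}$, $\xi_0\asymp\max\{n,Q\}^{4+b}$ and $\xi_1\asymp1/\max\{n,Q\}$, where $a,b>0$.

**A6** For some fixed $\phi>0$ and some $k_n$ with $k_n/s\to\infty$, every $v$ with at most $k_n$ non-zero entries satisfies $\|\Phi v\|_\infty\ge\phi\|v\|_\infty$.

A1–A5 are the assumptions of Shen and Deshpande (2022), except that $p$ need not diverge. A6 is an entrywise counterpart of a restricted eigenvalue condition. It holds for orthogonal designs. It also holds when the off-diagonal entries of $\Phi$ are uniformly $o(1/s)$, which permits $p\gg n$.

An event holds *with high posterior probability* if the expected posterior mass of its complement tends to zero, uniformly over the true parameters under consideration. Inequalities are asserted for large $n$, and the constant $C$ may change from line to line.

### 3.1 Entrywise contraction of the mSSL

Define the *amplification factor* of response $k$ by

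$$\alpha_k=\|\Sigma_0e_k\|_1 .$$

Under A1 we have $1\lesssim\alpha_k\lesssim\sqrt q$.

**Theorem 1** (Entrywise rate). *Under A1–A6 there are constants $M,c_0>0$ such that the mSSL posterior has the following properties.*

*(i) With high posterior probability, for all $j$ and $k$,*
$$|\beta_{j,k}-\beta_{0,j,k}|\le M(\alpha_k+\sqrt q\,\epsilon_n)\,t_n .$$

*(ii) For every $\Omega_0\in\mathcal H_0$ and every $(j,k)$, there is $B_0\in\mathcal B_0$ with $\beta_{0,j,k}=c_0\alpha_kt_n$ for which, with high posterior probability,*
$$\|B\|_\infty\le M(L^{-1/4}+\sqrt q\,\epsilon_n)\,t_n .$$

*(iii) For every $\Omega_0\in\mathcal H_0$ and every $(j,k)$, there is $B_0\in\mathcal B_0$ with $\beta_{0,j,k}=0$ for which, with high posterior probability,*
$$|\beta_{j,k}-c_0\alpha_kt_n|\le M(1+\sqrt q\,\epsilon_n)\,t_n .$$

Thus $\alpha_kt_n$ is the exact worst-case rate whenever $\sqrt q\,\epsilon_n=o(\alpha_k)$. This covers every $\Omega_0\in\mathcal H_0$ if $qsL=o(n)$, and it is automatic if $\alpha_k\asymp\sqrt q$. When also $\alpha_k\to\infty$, part (ii) describes a missed effect and part (iii) a spurious one, both far above the usual detection level $t_n$.

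The reason is that the gradient of the log-likelihood in $B$ is $nR\Omega$, where

$$R=X^\top(Y-XB)/n .$$

The posterior therefore reacts to unexplained direct effects, while the error in $B$ is governed by $R$ itself. Many undetectable direct effects can add up to one large marginal effect.

The proof uses five lemmas. The first three localize the posterior by the prior mass and testing method (Ghosal and van der Vaart, 2017). For the mSSL, their conclusion is essentially that of Shen and Deshpande (2022). We give a proof that also covers the augmented prior and has constants free of $\ell$ and $\kappa$. Lemmas 4 and 5 contain the entrywise arguments.

Lemmas 1–3 apply to both priors, with $\Psi=0$ for the mSSL. Using the latent mixture indicators, split each of $\Gamma,\Psi,\Omega$ into its slab and spike parts, as in $\Gamma=\Gamma^{\rm sl}+\Gamma^{\rm sp}$. The diagonal of $\Omega$ belongs to the slab part. Let $\tilde\Pi$ be the product prior restricted to $\{\Omega\succ\tau I\}$ without renormalization, which yields the same posterior. Let $f$ and $f_0$ be the likelihoods at $(B,\Omega)$ and $(B_0,\Omega_0)$.

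By Chernoff's bound, a sum of at most $N$ independent exponential variables of rate $\lambda$ exceeds $4N/\lambda$ with probability at most $e^{-N}$. Taking $N=\max\{n,pq\}$ and $N=\max\{n,Q\}$ shows that, given any indicators, the bounds

$$\|\Gamma^{\rm sp}\|_1\le n^{-3/2},\qquad\|\Psi^{\rm sp}\|_1\le n^{-3/2},\qquad\|\Omega^{\rm sp}\|_1\le n^{-3}\tag{4}$$

fail with probability at most $3e^{-n}$ under the product prior.

**Lemma 1** (Evidence). *There is $C_1$, depending only on the constants in A3–A5, such that $\int (f/f_0)\,d\tilde\Pi\ge e^{-C_1sL}$ with probability tending to one.*

*Proof.* Consider the event on which

- the slab sets of $\Gamma$ and $\Omega$ are the supports of $B_0$ and $\Omega_0$, and that of $\Psi$ is empty;
- every slab entry is within $n^{-3}$ of its true value;
- (4) holds.

The indicators have probability at least $\theta^s\eta^s(1-\theta)^{2pq}(1-\eta)^Q$. Each of the at most $3s$ free slab entries contributes a factor $\gtrsim n^{-5}$. The event therefore has product-prior mass at least $e^{-CsL}$. Since $\lambda_1,\xi_1\to0$, the constants in A1 and A2 affect only how large $n$ must be.

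On this event, $W=\Omega-\Omega_0$ and $\Delta=B-B_0$ satisfy $\|W\|_1\le n^{-2}$ and $\|X\Delta\|_F\lesssim1/n$. In particular $\Omega\succ\tau I$. Also $\|E\|_F\le n$ with probability tending to one, because $q=o(n)$. Every term in

$$\log\frac f{f_0}=\frac n2\log\det(I+\Sigma_0W)-\frac12\langle E^\top E,W\rangle+\langle E,X\Delta\Omega\rangle-\frac12\|X\Delta\Omega^{1/2}\|_F^2$$

is then bounded. ∎

Put $K=C_1+1$, $m_1=Ks$ and $m_2=KsL/\log q$. Both $m_1$ and $m_2$ are $o(n)$. Let $\mathcal F_n$ be the set on which

- (4) holds;
- $\Gamma$ and $\Psi$ have at most $m_1$ slab entries each, and $\Omega$ has at most $m_2$ above the diagonal;
- $\|\Gamma^{\rm sl}\|_1,\|\Psi^{\rm sl}\|_1\le4n/\lambda_1$ and $\|\Omega^{\rm sl}\|_1\le8n/\xi_1$.

To each parameter value attach the whitened mean and covariance

$$\mu=X(B-B_0)\Omega_0^{1/2},\qquad V=\Omega_0^{1/2}\Sigma\,\Omega_0^{1/2}.$$

**Lemma 2** (Sieve). *We have $\tilde\Pi(\mathcal F_n^c)\le9e^{-KsL}$. Moreover, $\mathcal F_n\cap\{V\preceq4I\}$ has a subset $\mathcal G$ of size at most $e^{C_2sL}$ such that each of its points has a representative in $\mathcal G$ with $\|\mu-\mu'\|_F\le1$ and $\|V-V'\|_F\le1/n$. The constant $C_2$ depends only on those in A3–A5.*

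*Proof.* A union bound over slab sets and the exponential tail bound above give

$$\tilde\Pi(\mathcal F_n^c)\le2(pq\theta)^{m_1}+(Q\eta)^{m_2}+6e^{-n}.$$

The first claim follows because $pq\theta\le1/(pq)$ and $Q\eta\le1/q$.

For the second, partition the set according to the slab sets and to the cell of a grid of mesh $n^{-4}$ in which each slab entry lies. There are at most

$$(pq+1)^{2m_1}(Q+1)^{m_2}n^{8(2m_1+m_2+q)}\le e^{C_2sL}$$

parts. Choose one point from each non-empty part.

Two points in the same part satisfy $\|\Gamma-\Gamma'\|_1,\|\Psi-\Psi'\|_1\le3n^{-3/2}$ and $\|\Omega-\Omega'\|_1\le4n^{-3}$. Their covariance matrices have bounded operator norm, so $\|\Sigma-\Sigma'\|_F\lesssim n^{-3}$. Since $\|\Psi\|_1\lesssim n^2$, we obtain $\|X(B-B')\|_F\lesssim n^{-1}+n^{5/2}n^{-3}\to0$. ∎

We use two standard inequalities (see Wainwright, 2019, Chapters 2 and 6). If $G$ is an $n_1\times n_2$ standard Gaussian matrix and $H$ is symmetric, then

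$$\mathbb P\big(\|G\|_{\rm op}>\sqrt{n_1}+\sqrt{n_2}+x\big)\le e^{-x^2/2}\qquad(x\ge0),\tag{5}$$

$$\mathbb P\big(|\langle G^\top G/n_1-I,H\rangle|>x\|H\|_F\big)\le2e^{-n_1x^2/8}\qquad(0\le x\le1).\tag{6}$$

**Lemma 3** (Localization). *Assume A1–A5. Under either prior, with high posterior probability the parameter lies in $\mathcal F_n$ and*

$$\|X(B-B_0)\Omega_0^{1/2}\|_F\le M_1\sqrt{sL},\qquad\|\Omega_0^{1/2}\Sigma\,\Omega_0^{1/2}-I\|_F\le M_2\epsilon_n,\tag{7}$$

*where $M_1,M_2$ depend only on the constants in A3–A5. In particular, $\|\Sigma-\Sigma_0\|_F+\|\Omega-\Omega_0\|_F\lesssim\epsilon_n$.*

*Proof.* Let $Z=(Y-XB_0)\Omega_0^{1/2}$. Under $(B,\Omega)$ it has the law of $\mu+GV^{1/2}$, with $G$ standard Gaussian. Put $C_3^2=8(C_2+1)$. Let $\mathcal T$ be the event that $\|Z\|_{\rm op}^2\le2n$ and that, for every point of $\mathcal G$,

$$\langle Z,\mu'\rangle\le C_3\sqrt{sL}\,\|\mu'\|_F,\qquad\langle Z^\top Z/n-I,V'-I\rangle\le C_3\epsilon_n\|V'-I\|_F .$$

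By (5), (6) and a union bound, $\mathbb P_0(\mathcal T)\to1$. We bound the probability of $\mathcal T$ at a point of $\mathcal F_n$ violating (7).

*Case 1: $V\not\preceq4I$.* Take a unit vector $v$ with $v^\top Vv>4$. On $\mathcal T$ we have $\|Zv\|_2^2\le2n$. A non-central chi-square is stochastically larger than a central one, so this has probability at most $\mathbb P(\chi^2_n\le n/2)\le2e^{-n/32}$.

*Case 2: $V\preceq4I$ and $\|\mu\|_F>M_1\sqrt{sL}$.* For the representative $\mu'$, the statistic $\langle Z,\mu'\rangle/\|\mu'\|_F$ is normal with mean at least $M_1\sqrt{sL}-2$ and variance at most 4. For large $M_1$, the probability of $\mathcal T$ is at most $e^{-KsL}$.

*Case 3: $V\preceq4I$, $\|\mu\|_F\le M_1\sqrt{sL}$ and $\|V-I\|_F>M_2\epsilon_n$.* With $H=(V'-I)/\|V'-I\|_F$, the statistic $\langle Z^\top Z/n-I,H\rangle$ equals

$$\langle V-I,H\rangle+\tfrac1n\langle\mu^\top\mu,H\rangle+\tfrac2n\langle GV^{1/2},\mu H\rangle+\langle G^\top G/n-I,V^{1/2}HV^{1/2}\rangle .$$

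The first two terms sum to at least $M_2\epsilon_n-2/n-M_1^2\epsilon_n^2\ge(M_2-1)\epsilon_n$. The third is below $-\epsilon_n$ with probability at most $e^{-n/(32M_1^2)}$. Otherwise $\mathcal T$ forces the fourth to be at most $-(M_2-C_3-2)\epsilon_n$. Since $\|V^{1/2}HV^{1/2}\|_F\le4$, (6) bounds the probability of this by $e^{-KsL}$ for large $M_2$.

Let $\mathcal A$ be the set where the conclusion fails. Fubini's theorem and Lemma 2 give $\mathbb E_0[\mathbf 1_{\mathcal T}\int_{\mathcal A}(f/f_0)\,d\tilde\Pi]\lesssim e^{-KsL}$. Dividing by the bound of Lemma 1 completes the proof. ∎

On the event of Lemma 3, let $B'$ be any matrix with at most $s$ non-zero entries. Each column of $B-B'$ is then a vector with at most $(2K+1)s$ non-zero entries plus a vector of $\ell_1$ norm $O(n^{-3/2})$. Since $\|\Phi\|_\infty\le1$, A6 gives

$$\|(B-B')e_k\|_\infty\le\phi^{-1}\|\Phi(B-B')e_k\|_\infty+Cn^{-3/2}.\tag{8}$$

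The next lemma is a version of the Karush–Kuhn–Tucker conditions that holds for posterior draws.

**Lemma 4** (Posterior score). *Assume A3 and A4. Let $Y$ be arbitrary, and let $\Omega$ have eigenvalues in a fixed compact subset of $(0,\infty)$. With conditional posterior probability at least $1-C/(pq)$ given $\Omega$, we have $\|R\Omega\|_\infty\le Ct_n$ under the mSSL prior and $\|R\|_\infty\le Ct_n$ under the augmented prior.*

*Proof.* Let $x$ denote $\beta_{j,k}$ in the first case and $\psi_{j,k}$ in the second. Given all other entries, its posterior density is proportional to $\pi(x)\exp\{-nw(x-\hat x)^2/2\}$ for some $\hat x$ free of $x$. Changing $x$ moves $B$ along $e_je_k^\top$ in the first case and along $e_je_k^\top\Sigma$ in the second. Differentiating the log-likelihood therefore gives

$$w=\omega_{k,k},\quad w(\hat x-x)=(R\Omega)_{j,k}\qquad\text{or}\qquad w=\sigma_{k,k},\quad w(\hat x-x)=R_{j,k},$$

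respectively.

Let $\pi_1$ be the first summand in (2). Then $\pi_1\le\pi\le\varrho\,\pi_1$, where $\varrho=1+(1-\theta)\lambda_0/(\theta\lambda_1)\le e^{CL}$. Put $z=\sqrt{nw}(x-\hat x)$. As $\lambda_1\le\sqrt{nw}$, the ratio $\pi_1(x)/\pi_1(\hat x)$ lies between $e^{-|z|}$ and $e^{|z|}$. The conditional probability that $|z|>y$ is thus at most

$$\varrho\,\frac{\int_{|z|>y}e^{|z|-z^2/2}\,dz}{\int e^{-|z|-z^2/2}\,dz}\le C\varrho\,e^{-y^2/4}.$$

Take $y^2=4\log\varrho+8L$ and sum over the $pq$ entries. ∎

The lower bounds need a converse, namely that the posterior ignores direct effects below a threshold, however many there are.

**Lemma 5** (Invisible perturbations). *Under A1–A5 there is $c_0>0$ with the following property. Suppose that $B_\star\in\mathcal B_0$ has $g$ non-zero entries, that $\|u\|_\infty\le c_0t_n$, and that the true coefficient matrix is*

$$B_0=B_\star+e_ju^\top\Sigma_0\in\mathcal B_0 .$$

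*Then, under the mSSL prior, with high posterior probability,*

$$\|X(B-B_\star)\|_F^2\lesssim(g+q\epsilon_n^2)L+\sqrt L .$$

*Proof.* Choose $\delta\in(0,1/3)$ with $(\sqrt2+3\delta)^2\le2(1-3\delta)(1+a')$, and put $c_0=\delta\sqrt\ell$.

*The noise.* Let $P_J$ be the projection onto the columns of $X$ indexed by $J$. With probability tending to one, $\|E\|_F\le n$ and

$$\langle E,XD\Omega_0\rangle\le(\sqrt2+\delta)\sqrt{rL}\,\|XD\Omega_0^{1/2}\|_F,\qquad\|P_JE\|_{\rm op}\le C\sqrt{q+|J|L},\tag{9}$$

for all $r$, all $D$ with at most $r$ non-zero entries, and all $J$. Indeed, $E\Omega_0^{1/2}$ is standard Gaussian, so the first bound fails with probability at most

$$\sum_{r\ge1}(pq)^r\,\mathbb P\{\chi_r^2>(\sqrt2+\delta)^2rL\}.$$

This tends to zero by Chernoff's bound with an exponent close to $1/2$. The second bound follows from (5) with $x=2\sqrt{|J|L}$ and a union bound.

Fix such an $E$, and fix $\Omega$ such that $W=\Omega-\Omega_0$ satisfies $\|W\|_F\le C\epsilon_n$. The conditional posterior of $B$ is proportional to its prior times $e^{\Lambda(B)}$, where

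$$\Lambda(B)=\langle E+X_ju^\top\Sigma_0,\;X(B-B_\star)\Omega\rangle-\tfrac12\|X(B-B_\star)\Omega^{1/2}\|_F^2 .$$

Note that $\|X_ju^\top\Sigma_0\|_F\lesssim\sqrt{qL}\le n$.

*The normalizing constant.* Consider the event that the slab set is the support of $B_\star$, each slab entry is within $n^{-3}$ of its value in $B_\star$, and $\|B^{\rm sp}\|_1\le n^{-3/2}$. It has prior mass at least $e^{-CgL}/2$. On it, $\|X(B-B_\star)\|_F\le2/n$, so $\Lambda\ge-C$. Hence

$$\int e^{\Lambda}\,d\Pi\gtrsim e^{-CgL}.\tag{10}$$

*The likelihood ratio.* Let $B$ have slab set $T$ and satisfy $\|B^{\rm sp}\|_1\le n^{-3/2}$. Put

$$D=B^{\rm sl}-B_\star,\qquad r=|T|+g,\qquad x=\|XD\Omega_0^{1/2}\|_F .$$

Since $\|XB^{\rm sp}\|_F\le1/n$, we have $\Lambda(B)\le\Lambda(B^{\rm sl})+C(1+x/n)$. Let $J$ index the non-zero rows of $D$, so that $|J|\le r$. Writing $\Omega=\Omega_0+W$ splits the linear part of $\Lambda(B^{\rm sl})$ into four terms:

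$$\begin{aligned}
\langle E,XD\Omega_0\rangle&\le(\sqrt2+\delta)\sqrt{rL}\,x,\\
\langle X_ju^\top,XD\rangle&\le\sqrt{nr}\,\|u\|_\infty\|XD\|_F\le\delta\sqrt{rL}\,x,\\
\langle E,XDW\rangle&\le\|P_JE\|_{\rm op}\|W\|_F\|XD\|_F\le C(\sqrt q+\sqrt{rL})\,\epsilon_nx,\\
\langle X_ju^\top\Sigma_0,XDW\rangle&\le C\sqrt{qL}\,\epsilon_nx .
\end{aligned}$$

The second line uses that $XD$ has at most $r$ non-zero columns. Also $\|XD\Omega^{1/2}\|_F^2\ge(1-\delta)x^2$. Therefore

$$\begin{aligned}
\Lambda(B)&\le C+\big\{(\sqrt2+3\delta)\sqrt{rL}+C\sqrt{qL}\,\epsilon_n\big\}x-\tfrac{1-\delta}2x^2\\
&\le C+(1+a')rL+Cq\epsilon_n^2L-\tfrac\delta2x^2 .
\end{aligned}$$

The last step applies $xy\le wx^2/2+y^2/(2w)$ with $w=1-3\delta$ and with $w=\delta$.

*Summation over models.* By A4, the prior expectation of $e^{(1+a')|T|L}$ is at most $\{1+\theta(pq)^{1+a'}\}^{pq}=O(1)$. With (10), this gives

$$\Pi\big(x^2>y,\ \|B^{\rm sp}\|_1\le n^{-3/2}\mid\Omega,Y\big)\le C\exp\{C(g+q\epsilon_n^2)L-\delta y/2\}.$$

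Take $y=2C\delta^{-1}(g+q\epsilon_n^2)L+\sqrt L$ and integrate over $\Omega$. Lemma 3 removes the restrictions on $W$ and $B^{\rm sp}$. ∎

*Proof of Theorem 1.* We have

$$\Phi(B-B_0)=X^\top E/n-R,\tag{11}$$

and $\|X^\top E/n\|_\infty\le Ct_n$ with probability tending to one. By Lemmas 3 and 4, with high posterior probability,

$$|R_{j,k}|=|e_j^\top(R\Omega)\Sigma e_k|\le\|R\Omega\|_\infty\big(\alpha_k+\sqrt q\,\|\Sigma-\Sigma_0\|_F\big)\lesssim(\alpha_k+\sqrt q\,\epsilon_n)t_n .$$

Part (i) follows from (8).

In the setting of Lemma 5, combine (8) with $\|\Phi D\|_\infty\le\|XD\|_F/\sqrt n$ to obtain

$$\|B-B_\star\|_\infty\lesssim(\sqrt g+\sqrt q\,\epsilon_n+L^{-1/4})\,t_n$$

with high posterior probability. Let $u=c_0t_n\,\mathrm{sign}(\Sigma_0e_k)$, so that $u^\top\Sigma_0e_k=c_0\alpha_kt_n$. For (ii), take $B_\star=0$. For (iii), take $B_\star=c_0\alpha_kt_ne_je_k^\top$ and replace $u$ by $-u$. In both cases $B_0$ and $B_\star$ have at most $q\le s$ non-zero entries, each $O(\sqrt q\,t_n)=o(1)$. They therefore belong to $\mathcal B_0$. ∎

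We now evaluate the worst case over classes of precision matrices. Call $r_n$ the *exact entrywise rate* over a class if, with high posterior probability, $\|B-B_0\|_\infty\lesssim r_n$ throughout the class and $\|B-B_0\|_\infty\gtrsim r_n$ along some sequence in it.

**Corollary 1** (Worst-case rates). *Assume A1–A6.*

*(a) The exact entrywise rate of the mSSL over $\mathcal B_0\times\mathcal H_0$ is $\sqrt q\,t_n$.*

*(b) Restrict $\mathcal H_0$ to graphs of maximum degree at most a fixed $d\ge3$. Put*

$$\nu=d-1,\qquad\zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\gamma=\frac12+\frac{\log\zeta}{\log\nu},\qquad
\bar\alpha=\begin{cases}1,&\gamma<0,\\ \log q,&\gamma=0,\\ q^\gamma,&\gamma>0.\end{cases}$$

*If $\sqrt q\,\epsilon_n=o(\bar\alpha)$, the exact entrywise rate is $\bar\alpha\,t_n$.*

*Proof.* By Theorem 1, it suffices to find the order of the largest $\alpha_k$ in each class.

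(a) We know that $\alpha_k\lesssim\sqrt q$. Let $v=(q-1)^{-1/2}\sum_{l>1}e_l$, $\rho=(\kappa-1)/(\kappa+1)$ and $c=\ell(\kappa+1)/2$. The star-shaped matrix $\Omega_0=c\{I-\rho(e_1v^\top+ve_1^\top)\}$ belongs to $\mathcal H_0$, and

$$\Sigma_0e_1=\frac{e_1+\rho v}{c(1-\rho^2)}.\tag{12}$$

Hence $\alpha_1\asymp\sqrt q$.

(b) Let $D$ be the largest integer with $1+\nu+\dots+\nu^D\le q$. Then $\nu^D\asymp q$ and $\sum_{r=0}^D(\sqrt\nu\zeta)^r\asymp\bar\alpha$. Put $c=\ell/(1-\zeta)^2$, so that $[\ell,\kappa\ell]=[c(1-\zeta)^2,c(1+\zeta)^2]$.

The upper bound uses the polynomial approximation argument of Demko et al. (1984). Write $\Omega_0=c\{(1+\zeta^2)I-2\zeta H\}$, where $\|H\|_{\rm op}\le1$. The generating function of the Chebyshev polynomials $T_r$ gives

$$c(1-\zeta^2)\Sigma_0=I+2\sum_{r\ge1}\zeta^rT_r(H).$$

The vector $T_r(H)e_k$ has norm at most one and is supported within graph distance $r$ of $k$. So the part of $\Sigma_0e_k$ at distance at least $r$ has $\ell_2$ norm $O(\zeta^r)$. There are $O(\nu^r)$ vertices at distance $r$, and Cauchy–Schwarz yields

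$$\alpha_k\lesssim\sum_{r\le D}(\sqrt\nu\zeta)^r+\sqrt q\,\zeta^D\lesssim\bar\alpha .$$

For the lower bound, let $A$ be the adjacency matrix of the complete $\nu$-ary tree of depth $D$, rooted at vertex 1 and padded with isolated vertices. Its parent-to-child part has operator norm $\sqrt\nu$, so $\|A\|_{\rm op}\le2\sqrt\nu$. Thus $\Omega_0=c\{(1+\zeta^2)I-\zeta\nu^{-1/2}A\}$ is in the class. Direct substitution shows that the entries of $\Sigma_0e_1$ at depth $r$ equal

$$\frac{\nu^{-r/2}(\zeta^r-\zeta^{2D+2-r})}{c(1-\zeta^{2D+4})}\asymp\nu^{-r/2}\zeta^r.\tag{13}$$

There are $\nu^r$ such entries, so $\alpha_1\asymp\bar\alpha$. ∎

The loss in (b) is polynomial exactly when $\kappa>\{(\sqrt\nu+1)/(\sqrt\nu-1)\}^2$. This threshold is about 34 for degree three, 9 for degree five and 4 for degree ten.

### 3.2 A lower bound for priors that ignore the precision matrix

One might suspect the Laplace mixture, or the strong penalty in A4. The next theorem shows that neither is responsible. It covers arbitrary proper priors on $B$, with any dependence among the entries, and it gives the posterior the true $\Omega_0$.

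**Theorem 2** (Unavoidable bias). *Let $X^\top X=nI$, and let $\Pi_B$ be any prior such that, for some $h>0$,*

$$\Pi_B(n\|B\|_F^2\le h)\ge e^{-h}.\tag{14}$$

*Fix $(j,k)$ and $\Omega\in\mathcal H_0$ with inverse $(\sigma_{l,l'})$. Let $S\not\ni k$ be a set of $m\ge4(2+\kappa\ell)h$ responses with $\varsigma=\min_{l\in S}|\sigma_{k,l}|>0$.*

*Then there are a diagonal sign matrix $U$ and a number $0\le w\le(\sqrt\ell\varsigma)^{-1}$ such that, for $\Omega_0=U\Omega U$ and $B_0=wn^{-1/2}e_je_k^\top\Sigma_0$,*

$$\beta_{0,j,k}-\mathbb E_0\big[\mathbb E(\beta_{j,k}\mid Y,\Omega_0)\big]\ge\frac{\sqrt\ell\,m\varsigma}{8\sqrt n}.$$

Suppose that (14) holds with $h=o(q)$, and let $S$ be the set of leaves. For the star (12), the bias is at least of order $\sqrt{q/n}$. For the tree (13) with $\gamma>0$, it is at least of order $q^\gamma/\sqrt n$. These are the powers of $q$ in Corollary 1, and $B_0\in\mathcal B_0$ under that corollary's conditions.

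Condition (14) is mild. It holds with $h=1$ for the prior (2) under A4, and also if $\theta$ is instead given a $\mathrm{Beta}(1,pq)$ hyperprior. It holds with $h=O(\log n+L)$ for point-mass mixtures that give the empty model polynomially small mass. The same is true for the horseshoe with a half-Cauchy global scale, as one sees by restricting that scale to be below $n^{-1/2}(pq)^{-2}$.

*Proof of Theorem 2.* We identify the bias as the derivative of a Kullback–Leibler divergence, and then force that divergence to grow.

The statistic $Z=X^\top Y/\sqrt n$ is sufficient when the precision matrix is known. It has mean $\Theta=\sqrt nB$ and independent Gaussian rows. Let $U$ have arbitrary signs on $S$ and ones elsewhere, and put $\Sigma_U=U\Omega^{-1}U$. For row covariance $\Sigma_U$, let $P_{U,w}$ be the law of $Z$ with mean $we_je_k^\top\Sigma_U$, and let $g_U$ be its marginal density under $\Pi_B$. Define

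$$F_U(w)=\mathrm{KL}(P_{U,w}\,\|\,g_U).$$

*The derivative.* The posterior mean $\bar\Theta(z)$ satisfies the classical identity $\nabla\log g_U(z)=(\bar\Theta(z)-z)\Sigma_U^{-1}$ (Brown, 1971). Jensen's inequality under the posterior gives

$$\exp\Big\{\tfrac12\|(\bar\Theta(z)-z)\Sigma_U^{-1/2}\|_F^2\Big\}\le\Big[\int\exp\Big\{-\tfrac12\|(\Theta-z)\Sigma_U^{-1/2}\|_F^2\Big\}d\Pi_B\Big]^{-1}.$$

The logarithm of the right side grows at most quadratically in $z$, so the gradient grows at most linearly. We may therefore differentiate under the expectation. The entropy of $P_{U,w}$ does not depend on $w$, and so

$$F_U'(w)=-\mathbb E_{U,w}\big\langle(\bar\Theta-Z)\Sigma_U^{-1},e_je_k^\top\Sigma_U\big\rangle=\mathbb E_{U,w}(Z-\bar\Theta)_{j,k}.$$

This is $\sqrt n$ times the quantity to be bounded.

*The value at zero.* Restrict the mixture $g_U$ to the ball in (14) and use convexity of the divergence. This gives $F_U(0)\le h+\kappa\ell h/2\le m/8$ for every $U$.

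*The value at $w_1=(\sqrt\ell\varsigma)^{-1}$.* Add independent $\mathcal N(0,\ell^{-1}I-\Sigma_U)$ noise to each row of $Z$, and call the result $Z'$. This cannot increase the divergence. It turns $g_U$ into the law of $\Theta$ plus isotropic noise, which does not depend on $U$ because $\Pi_B$ does not.

Now draw the signs on $S$ uniformly, and draw $Z$ from $P_{U,w_1}$. The average divergence from any fixed law is at least the mutual information. Hence

$$\mathbb E_UF_U(w_1)\ge I(U;Z')=\sum_{l\in S}I(U_{l,l};Z'_{j,l}).$$

Given $U$, the variable $Z'_{j,l}$ has variance $\ell^{-1}$ and mean $U_{l,l}w_1\sigma_{k,l}$, whose absolute value is at least $\ell^{-1/2}$. Its sign therefore determines $U_{l,l}$ with error probability below $0.16$. By Fano's inequality, each summand is at least

$$\log2+0.16\log0.16+0.84\log0.84>1/4 .$$

So some $U$ has $F_U(w_1)-F_U(0)\ge m/8$. The mean value theorem gives $w\in[0,w_1]$ with $F_U'(w)\ge m/(8w_1)$. ∎

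### 3.3 Minimax entrywise contraction via direct effects

The proof of Theorem 2 suggests a remedy: the prior should put mass along the directions $e_je_k^\top\Omega^{-1}$. The augmented prior (3) does so.

**Theorem 3** (Augmented mSSL). *Under A1–A6, with high posterior probability the augmented posterior satisfies (7) and*

$$\|B-B_0\|_\infty\le Mt_n$$

*for a constant $M$. For every $\Omega_0\in\mathcal H_0$, no estimator has a faster entrywise rate over $\mathcal B_0$, even if $\Omega_0$ is known.*

*Proof.* Lemma 3 gives (7) and bounds the eigenvalues of $\Omega$. Lemma 4 then gives $\|R\|_\infty\lesssim t_n$, and the upper bound follows from (11) and (8).

For the lower bound, consider the $pq$ matrices $ct_ne_je_k^\top$. They are $ct_n$ apart in $\|\cdot\|_\infty$, and each has Kullback–Leibler divergence at most $c^2\kappa\ell L/2$ from $B=0$. For small $c$, Fano's inequality shows that every estimator errs by at least $ct_n/2$ with probability at least $1/2$ at one of them. ∎

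There is no remainder term here, so Theorem 3 is sharp throughout the regime $\epsilon_n\to0$.

### 3.4 Comparison with known results

**Frobenius rates.** When the restricted eigenvalue is bounded below, the results of Shen and Deshpande (2022) bound each entry of $B-B_0$ by $O(\epsilon_n)$. Corollary 1(a) shows that this cannot be improved when $s\asymp q$: one coefficient can have an error of the same order as the whole matrix. Theorem 1 identifies the precision matrices for which this happens, and Theorem 3 improves the bound by a factor $\sqrt s$.

**Separate regressions.** Take an orthogonal design and unit error variances. The separate SSL posterior is the mSSL posterior given $\Omega=I$. By Lemma 4 and (11), its entrywise rate is $t_n$ whatever the true correlations. The factors in Corollary 1 therefore measure the loss caused by joint modeling.

Separate regressions have a different weakness: they cannot satisfy the first bound in (7) with a constant free of $\kappa$. To see this, take $s=q$ even, and let $\Sigma_0$ consist of $2\times2$ blocks with correlation $\rho$. Give $B_0$ one entry $ct_n$ in each block, where $(\sqrt2+c)^2/2<1+a'$. With probability tending to one, every $z$-score satisfies $|z|\le(\sqrt2+c)\sqrt L$.

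For each entry, the likelihood ratio against zero is at most $e^{z^2/2}$. Its prior mean is at least $1/2$, by Jensen's inequality applied to the spike. The prior probability of $|\beta_{j,k}|>n/\lambda_0$ is at most $2\theta$, so a union bound gives $\|B\|_\infty\le n/\lambda_0$ with high posterior probability. Then $\|XB\|_F\to0$ and

$$\|X(B-B_0)\Omega_0^{1/2}\|_F^2\sim\frac{c^2sL}{2(1-\rho^2)}.$$

The constant diverges as $\rho\to1$. In this sense the augmented posterior keeps the benefit of joint modeling while matching the entrywise rate of separate fits.

**Single-outcome regression.** For known $\Omega_0$, whitening turns (1) into one regression with Gram matrix $\Omega_0\otimes\Phi$. Its mutual coherence is at least the largest absolute partial correlation. The small-coherence theory of Castillo et al. (2015) therefore does not cover partial correlations of constant size.

Row sums of inverse Gram matrices, the analogs of $\alpha_k$, appear in the LASSO upper bound of Wainwright (2009). Chen et al. (2026) use them to prove lower bounds for all estimators when the noise may depend on the design. In our setting the noise is Gaussian and the minimax rate remains $t_n$, so the loss comes from the prior.

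## 4 Discussion

Modeling correlated errors can concentrate many small omissions into one large error. For the mSSL, the size of this effect is the $\ell_1$ norm of a column of the residual covariance matrix, which bounded eigenvalues and bounded degree do not control. When $\alpha_k\to\infty$ and the remainder is negligible, Theorem 1(iii) implies that an equal-tailed credible interval for a null effect can have coverage tending to zero. The de-biasing step of Shen and Deshpande (2022) adds a transform of $R$ to the estimate, and so targets the term responsible in (11). This is an argument for their de-biased intervals despite their greater length.

Our results have several limitations.

- The remainder $\sqrt q\,\epsilon_n$ comes from estimating $\Omega$. We have not determined the exact rate for a given $\Omega_0$ when it is comparable to $\alpha_k$ or larger.
- Theorem 1 concerns the full posterior with fixed $\theta$ and $\eta$. It makes no claim about local modes or their bootstrap distributions.
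- Theorem 2 concerns the posterior mean with known precision matrix, and it matches Corollary 1 only up to the factor $\sqrt L$.
- Draws of $B$ from the augmented posterior need not be entrywise sparse, and we have not studied their finite-sample behavior.

The full conditional of each $\psi_{j,k}$ has the same form as that of $\beta_{j,k}$ under the mSSL. Adapting existing coordinatewise algorithms to (3) is therefore a natural next step.
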